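\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={15.2true cm,24true cm}]{geometry}
\newtheorem{theorem}{Theorem}

\title{On Cubic Convergence of the Hermitian Inexact Rayleigh Quotient Iteration with Unpreconditioned Lanczos:\\ the Sharp Tolerance Exponent $\sqrt2-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hermitian inexact Rayleigh quotient iteration (RQI) with Lanczos inner solves is known to converge locally with order two when the inner residual norms $\xi_{k+1}$ are bounded, and with order three when $\xi_{k+1}=O(\|r_k\|)$, where $r_k$ is the outer residual. We improve both statements for the unpreconditioned method in exact arithmetic, applied to a fixed matrix with $N+1\ge3$ distinct eigenvalues. The condition $\xi_{k+1}=O(\|r_k\|^{\sqrt2-1})$ already gives cubic convergence from every sufficiently accurate starting vector: at most $N-1$ outer steps violate the cubic bound. No smaller exponent works for all matrices. If Lanczos is stopped as soon as it meets a fixed and sufficiently small tolerance, the local R-order is at least $2(9/8)^{1/N}>2$. For $N\ge5$ the smallness condition cannot be removed. We also give a computable tolerance with memory that decays more slowly than every power of $\|r_k\|$ along convergent runs. With it, an infinite run from any starting vector either converges cubically or shows the exceptional behavior known for the exact RQI. The neighborhoods and the small tolerance in these results depend on the whole spectrum.
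\end{abstract}

\section{Introduction}

Let $A\in\mathbb C^{n\times n}$ be Hermitian, and suppose that we want an eigenvalue $\lambda$ of $A$ and an associated eigenvector. Given a unit vector $u_k$, the Rayleigh quotient iteration (RQI) \cite{Parlett} forms $\theta_k=u_k^*Au_k$, solves
\begin{equation}\label{system}
(A-\theta_kI)w=u_k,
\end{equation}
and normalizes $w$. The inexact RQI solves (\ref{system}) iteratively and accepts a residual of norm $\xi_{k+1}$. The basic question is how $\xi_{k+1}$ should be tied to the outer residual $r_k=(A-\theta_kI)u_k$ to obtain a given order of convergence.

The standard answer is that a fixed tolerance gives order two and that $\xi_{k+1}=O(\|r_k\|)$ gives order three. For results of this type see Smit and Paardekooper \cite{SP}, van den Eshof \cite{Eshof}, Simoncini and Eld\'en \cite{SE}, and Berns-M\"uller, Graham and Spence \cite{BGS}. Notay \cite{Notay} gives sharp one-step bounds in terms of a different measure of the inner error. The work closest to ours is that of Jia \cite{Jia}. He uses the orthogonality of the Lanczos residual to $u_k$ to show that the fixed tolerance may exceed one. His condition for cubic convergence is still $\xi_{k+1}=O(\|r_k\|)$.

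Cubic bounds under weaker tolerances have been derived from additional hypotheses on the iterates. For MINRES, Jia \cite{JiaM} assumes that a certain angle involving the inner residual stays away from $\pi/2$. For tuned preconditioned solvers, the bound of Szyld and Xue \cite{SX} contains a factor that has to stay bounded; see the discussion in \cite[Section 1]{Jia}. We make no hypothesis of this kind, and we exclude no set of starting vectors near the eigenspace.

Let $A$ have $N+1\ge3$ distinct eigenvalues. For unpreconditioned Lanczos in exact arithmetic we prove the following.
\begin{enumerate}
\item If $\xi_{k+1}=O(\|r_k\|^a)$ with $a=\sqrt2-1$ and $u_0$ is sufficiently accurate, then all but at most $N-1$ outer steps are cubic (Theorem~\ref{main}). The known bounds give order $1+\sqrt2$ for this tolerance. In fact $a>a_N$ suffices, where $a_N<\sqrt2-1$ is explicit.
\item A computable tolerance that remembers earlier steps makes every convergent run cubic, although it is only of size $\|r_k\|^{o(1)}$ (Theorem~\ref{adaptive}).
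\item If Lanczos is stopped as soon as it meets a fixed tolerance that is small enough for the given $A$, then the local R-order exceeds two (Theorem~\ref{fixed}).
\item The exponent $\sqrt2-1$ is the best one valid for all matrices, and $a_N$ is the exact threshold for the median eigenvalue when $4$ divides $N$. For $N\ge5$, large fixed tolerances admit runs of order exactly two (Theorem~\ref{sharp}).
\end{enumerate}

These gains cannot be seen in a single step, because the usual one-step estimate is two-sided. We follow the eigenvector components of $u_k$ through many steps, as Akaike \cite{Akaike} and Forsythe \cite{Forsythe} did for restarted gradient methods; see \cite{CST} for recent work on that problem. A slow step turns a previously negligible component of the error into a leading one. Under our tolerances the component cannot become negligible again, and there are only $N$ components.

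Section~\ref{sec2} describes the method and recalls the theorem to be improved. Section~\ref{sec3} treats cubic convergence, and Section~\ref{sec4} treats fixed tolerances. Section~\ref{sec5} constructs runs that show sharpness. Section~\ref{sec6} concludes.

We write $\|\cdot\|$ for the 2-norm. The letters $C,c$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on the spectrum of $A$. The notation $f\asymp g$ means $cg\le f\le Cg$.

\section{The inexact RQI with Lanczos and the known convergence theory}\label{sec2}

For $m$ not exceeding the grade of $u_k$, let $V_m$ be the orthonormal Lanczos basis of the Krylov subspace $\mathcal K_m(A,u_k)$. If $V_m^*(A-\theta_kI)V_m$ is nonsingular, the $m$-step Lanczos iterate for (\ref{system}) is the unique $w$ with
$$
w\in\mathcal K_m(A,u_k),\qquad (A-\theta_kI)w-u_k\perp\mathcal K_m(A,u_k).
$$
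An outer step selects such an iterate $w_{k+1}$ and sets
$$
\xi_{k+1}=\|(A-\theta_kI)w_{k+1}-u_k\|,\qquad u_{k+1}=w_{k+1}/\|w_{k+1}\|.
$$
Unless stated otherwise, any $m$ that meets the tolerance may be used. The \emph{first-stop rule} takes the smallest such $m$. If $\theta_k$ is not an eigenvalue, Lanczos eventually solves (\ref{system}) exactly, so every tolerance can be met. Hence the outer iteration can break off only after finding an exact eigenvalue. \emph{All statements below concern runs that do not break off.}

Let $\lambda$ be any eigenvalue of $A$, possibly interior or multiple. Let $\mu_0=0,\mu_1,\dots,\mu_N$, with $N\ge2$, be the distinct eigenvalues of $A-\lambda I$, and put
$$
\delta=\min_{j\ge1}|\mu_j|,\qquad \Delta=\max_{i,j}|\mu_i-\mu_j|,\qquad \beta=\Delta/\delta .
$$
Let $\phi_k$ be the angle between $u_k$ and the eigenspace of $\lambda$, and let $s_k=\sin\phi_k$. Expansion in eigenvectors gives $|\theta_k-\lambda|\le\Delta s_k^2$. When $|\theta_k-\lambda|\le\delta/2$, it also gives
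\begin{equation}\label{resid}
\tfrac12\delta s_k\le\|r_k\|\le\Delta s_k .
\end{equation}
The R-order of a run with $s_k\to0$ is $\liminf_{k\to\infty}(-\log s_k)^{1/k}$.

The following result is quoted for comparison only.

\begin{theorem}[{\cite[Theorem 4]{Jia}}]\label{known}
Let $\lambda$ be simple, $\xi_{k+1}\le\xi$ and $\xi\sin\phi_k\le\alpha<1$. Then, up to terms of higher order,
$$
\tan\phi_{k+1}\le\frac{2\beta\xi}{1-\alpha}\sin^2\phi_k .
$$
If $\xi_{k+1}=O(\sin\phi_k)$, the local convergence is cubic.
\end{theorem}

The theorem in \cite{Jia} also contains a condition for linear convergence, which we do not consider.

\section{Cubic convergence of the inexact RQI with Lanczos}\label{sec3}

We shift $A$ so that $\lambda=0$. Choose unit eigenvectors $x_0,\dots,x_N$ for $\mu_0,\dots,\mu_N$ whose real span contains $u_0$. Each Lanczos iterate is a real polynomial in $A$ applied to $u_k$, so the whole run stays in this span.

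To study one step we drop the index $k$ and mark new quantities by a prime. Write
$$
u=\sum_{j=0}^Ne_jx_j,\qquad g=(A-\theta I)w-u=\sum_{j=0}^Ng_jx_j,\qquad \xi=\|g\|,
$$
where we may take $e_0=\cos\phi$. The relative sizes of the error components are
$$
R_j=|e_j|/s\quad(1\le j\le N),\qquad \sum_{j=1}^NR_j^2=1 .
$$
We have $g=-p(A)u$ for a real polynomial $p$ with $\deg p\le m$ and $p(\theta)=1$. The Galerkin condition reads $\sum_je_jg_jh(\mu_j)=0$ for all $h$ with $\deg h<m$. Taking for $h$ the Lagrange polynomials of any $m$ nodes, we get
\begin{equation}\label{spread}
\max_{0\le j\le N}|e_jg_j|\le C\max_{j\notin J'}|e_jg_j|
\quad\text{for every set $J'$ of $m\le N$ indices.}
\end{equation}

We call the step \emph{local} if $(1+\xi)s\le s_*$, where $s_*>0$ is a sufficiently small constant depending only on the spectrum. Since $g\perp u$, we have $|g_0|\le\xi s/e_0$. Hence a local step satisfies
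\begin{equation}\label{local}
|\theta|\le\delta/2,\qquad |p(0)|=|g_0|/e_0\le\tfrac12,\qquad \tfrac12\le e_0+g_0\le\tfrac32 .
\end{equation}
In particular $\theta\ne0$, because $e_0+g_0=-\theta\,x_0^*w$.

The next result uses the full Galerkin condition and is the basis of our analysis.

\begin{theorem}\label{key}
Consider a local step with $\xi>0$. Let $J$ consist of $m$ indices with the largest $|e_j|$, so that $0\in J$, and let $\eta=\max_{j\notin J}|e_j|$. Then $\eta>0$ and
\begin{equation}\label{keyeq}
\max_j|p(\mu_j)|\le C\xi/\eta,\qquad \eta\le C|\theta|\xi,\qquad \max_j|e_jg_j|\le C|\theta|\xi^2 .
\end{equation}
\end{theorem}

\begin{proof}
As $\xi>0$, the grade of $u$ exceeds $m$. Thus $m\le N$ and $\eta>0$. At the $m+1$ indices with the largest $|e_j|$ we have $|p(\mu_j)|=|g_j/e_j|\le\xi/\eta$. Lagrange interpolation at these nodes bounds $p$ and its derivative by $C\xi/\eta$ on the convex hull of the spectrum. The constant is uniform because there are finitely many sets of nodes. This proves the first inequality. By (\ref{local}),
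$$
\tfrac12\le|p(\theta)-p(0)|\le C|\theta|\xi/\eta,
$$
which is the second. Finally, $|e_jg_j|\le\eta\xi$ for $j\notin J$, so (\ref{spread}) gives the third.
\end{proof}

\begin{theorem}\label{step}
There is a constant $K$, depending only on the spectrum, such that every local step has the following properties.
\begin{enumerate}
\item[{\rm(a)}] $\tan\phi'\le4\beta s^2(s+\xi)\le s/2$. Moreover,
$$
s'\asymp|\theta|(s+\xi),\qquad R_j'\asymp\frac{|e_j+g_j|}{s+\xi}\quad(1\le j\le N).
$$
\item[{\rm(b)}] If $R_j\ge K\xi$, then $R_j'\asymp R_j\,s/(s+\xi)$.
\item[{\rm(c)}] If $\xi>0$, there is an index $l\ge1$ with $R_l\le C\xi s$ and $R_l'\ge c\,\xi/(s+\xi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{w}
w=\sum_{j=0}^N\frac{e_j+g_j}{\mu_j-\theta}\,x_j,\qquad \delta/2\le|\mu_j-\theta|\le\Delta\quad(j\ge1).
\end{equation}
Let $b^2=\sum_{j\ge1}(e_j+g_j)^2$. The triangle inequality gives $b\le s+\xi$. With (\ref{local}) and $|\theta|\le\Delta s^2$, this yields the bounds on $\tan\phi'$, provided $s_*\le1/(8\beta)$. Since $\|u+g\|^2=1+\xi^2$,
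$$
b^2=s^2+\xi^2-g_0^2-2e_0g_0 .
$$
Here $g_0^2\le Cs^2\xi^2$, and $|e_0g_0|\le Cs^2\xi^2$ by (\ref{keyeq}). Hence $b\asymp s+\xi$, and the rest of (a) follows from (\ref{w}).

For $\xi=0$, (b) is contained in (a). If $\xi>0$ and $R_j\ge K\xi$, then (\ref{keyeq}) gives $|g_j/e_j|\le C\xi^2/R_j^2\le1/2$ for a suitable $K$. Now apply (a).

For (c), note that $|g_0|\le\xi s/e_0$, so some $l\ge1$ has $|g_l|\ge\xi/(2\sqrt N)$. By (\ref{keyeq}), $|e_l|\le Cs^2\xi\le|g_l|/2$. This is the bound on $R_l$, and (a) gives the bound on $R_l'$.
\end{proof}

By (a), if the $\xi_{k+1}$ are bounded and $s_0$ is small enough, then every step is local and $s_k$ decreases to zero.

For an integer $\ell\ge2$, let $a_\ell$ be the solution in $[0,1)$ of
\begin{equation}\label{aell}
a=(1-a)\sum_{i=1}^{\ell-2}(2+a)^{-i}.
\end{equation}
The right-hand side is nonincreasing in $a$ and vanishes at $a=1$, so $a_\ell$ exists and is unique. It increases with $\ell$, and
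$$
a_2=0,\qquad a_3=\tfrac12(\sqrt{13}-3)\approx0.303,\qquad a_4\approx0.374,\qquad a_5\approx0.399 .
$$
Summing the geometric series gives $2-(1+a_\ell)^2=(1-a_\ell)(2+a_\ell)^{2-\ell}$. Therefore
\begin{equation}\label{limit}
0<\sqrt2-1-a_\ell<2^{1-\ell}.
\end{equation}
We can now prove the main result.

\begin{theorem}\label{main}
Let $a_N<a<1$; the value $a=\sqrt2-1$ is allowed for every $N$. Let $\tau>0$ and $0<\varepsilon\le1$. There is $\bar s>0$, depending on $a,\tau,\varepsilon$ and the spectrum, with the following property. In every run with $\sin\phi_0\le\bar s$ and
\begin{equation}\label{power}
\xi_{k+1}\le\tau\|r_k\|^a\qquad(k\ge0),
\end{equation}
all but at most $N-1$ indices $k$ satisfy $\xi_{k+1}\le\varepsilon\sin\phi_k$, and hence
\begin{equation}\label{cubic}
\tan\phi_{k+1}\le4\beta(1+\varepsilon)\sin^3\phi_k,\qquad
\|r_{k+1}\|\le\frac{32\beta^2(1+\varepsilon)}{\delta^2}\|r_k\|^3 .
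\end{equation}
Moreover, $\|r_k\|\to0$ and $\xi_{k+1}=o(\|r_k\|)$.
\end{theorem}

\begin{proof}
In this proof constants may also depend on $a,\tau,\varepsilon$. By (\ref{resid}), each step has $\xi\le Cs^a$. For small $\bar s$ all steps are therefore local, and $s_k$ decreases to zero. Each of the finitely many comparisons between powers of $s$ below holds for $s\le\bar s$ once $\bar s$ is small enough.

For $\zeta\ge0$ define
$$
y_0=\zeta,\qquad y_{i+1}=\frac{y_i+1-a}{2+a}+\zeta .
$$
If $\zeta=0$, then $y_i=(1-a)\sum_{j=1}^i(2+a)^{-j}$. This is less than $a$ for $i\le N-2$, because $a>a_N$. So we can fix $0<\zeta<1/2$ such that
$$
0<y_i<a\quad(0\le i\le N-2),\qquad 0<y_{N-1}<1 .
$$
Call a step \emph{exceptional} if $\xi>\varepsilon s$. We prove the following claim by induction on $k$.

\smallskip
\emph{If exactly $i$ exceptional steps precede $u_k$, then $i\le N-1$, and there is a set $P\subset\{1,\dots,N\}$ of $i+1$ indices with $R_j\ge s^{y_i}$ at $u_k$ for all $j\in P$.}
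\smallskip

For $k=0$, some $R_j$ is at least $N^{-1/2}\ge s^\zeta$. Assume the claim at $u_k$.

If $i\le N-2$, then $R_j\ge s^{y_i}\ge K\xi$ on $P$, since $y_i<a$. If $i=N-1$, then $P$ contains every index. As $y_{N-1}<1$, the index $l$ of Theorem~\ref{step}(c) cannot exist, and so $\xi=0$. In both cases Theorem~\ref{step}(b) applies and gives
\begin{equation}\label{keep}
R_j'\ge c\,s^{y_i}\frac{s}{s+\xi}\qquad(j\in P).
\end{equation}

Suppose that the step is not exceptional. Then $s'\le Cs^3$, and (\ref{keep}) gives $R_j'\ge cs^{y_i}\ge(s')^{y_i}$ on $P$. The claim persists with the same $P$.

Suppose that the step is exceptional. Then $\xi>0$, so $i\le N-2$. We have $s+\xi\le Cs^a$ and $s'\le Cs^{2+a}$. By (\ref{keep}),
$$
(s')^{y_{i+1}}\le Cs^{y_i+1-a+(2+a)\zeta}\le cs^{y_i+1-a}\le R_j'\qquad(j\in P).
$$
The index $l$ of Theorem~\ref{step}(c) has $R_l\le C\xi s<s^{y_i}$, so $l\notin P$. It also has
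$$
R_l'\ge c\varepsilon/(1+\varepsilon)\ge(s')^{y_{i+1}} .
$$
Thus the claim holds at $u_{k+1}$ with $P\cup\{l\}$. This completes the induction.

There are therefore at most $N-1$ exceptional steps. For the others, (\ref{cubic}) follows from Theorem~\ref{step}(a) and (\ref{resid}). Since $s_k\to0$, the result applies to a tail of the run with any smaller $\varepsilon$. Hence $\xi_{k+1}=o(s_k)=o(\|r_k\|)$.
\end{proof}

{\bf Remark 1}. The condition $\xi_{k+1}=O(\|r_k\|)$, which Theorem~\ref{known} assumes, is here a consequence of the weaker requirement (\ref{power}). The Lanczos method is eventually forced to deliver more accuracy than is asked of it.

{\bf Remark 2}. Let $\hat\phi_{k+1}$ be the angle that an exact RQI step from $u_k$ would produce. Since $\xi_{k+1}=o(s_k)$, formula (\ref{w}) gives $\tan\phi_{k+1}/\tan\hat\phi_{k+1}\to1$. Asymptotically, not even a constant factor is lost in a step.

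\smallskip
Section~\ref{sec5} shows that no exponent below $\sqrt2-1$ works in (\ref{power}) for all matrices. A tolerance with memory can be asymptotically much larger. Fix any $\tau_0>0$ and $\Lambda>0$, for instance $\Lambda=\|A\|_1$, and require
\begin{equation}\label{rule}
\xi_{k+1}\le\tau_k,\qquad
\tau_{k+1}=\frac{\tau_k}{k+2}\cdot\frac{\|r_k\|}{\|r_k\|+\Lambda\xi_{k+1}} .
\end{equation}
This rule needs no spectral information. It also preserves the alternative that Kahan and Parlett proved for the exact RQI \cite[Section 4.9]{Parlett}. The global part of the next proof adapts their argument and uses the residual inequality of \cite[Theorem 7]{Jia}.

\begin{theorem}\label{adaptive}
For every unit vector $u_0$ and every run satisfying {\rm(\ref{rule})}, one of the following holds.
\begin{enumerate}
\item[{\rm(i)}] For some eigenvalue $\lambda$ we have $\phi_k\to0$ and $\xi_{k+1}=o(\|r_k\|)$. For each $\varepsilon>0$, the bounds {\rm(\ref{cubic})} hold for all large $k$. Moreover, $\log\tau_k/\log\|r_k\|\to0$.
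\item[{\rm(ii)}] $\|r_k\|\to\rho>0$ and $\theta_k\to\theta_\infty$, where $\theta_\infty\pm\rho$ are eigenvalues of $A$. The vectors $u_k\pm r_k/\|r_k\|$ approach the corresponding eigenspaces.
\end{enumerate}
If $u_0$ is sufficiently close to an eigenspace, then {\rm(i)} holds.
\end{theorem}

\begin{proof}
Put $\rho_k=\|r_k\|$. The inner residual is orthogonal to $u_k$, so $r_k^*w_{k+1}=1$ and
\begin{equation}\label{quasi}
\rho_{k+1}^2+(\theta_{k+1}-\theta_k)^2=\frac{1+\xi_{k+1}^2}{\|w_{k+1}\|^2}\le(1+\xi_{k+1}^2)\rho_k^2 .
\end{equation}
Since $\tau_k\le\tau_0/(k+1)!$, the product $\prod(1+\xi_k^2)$ converges. Hence $\rho_k$ has a limit $\rho$.

Suppose $\rho>0$. Then (\ref{quasi}) gives $\theta_{k+1}-\theta_k\to0$ and $\|w_{k+1}\|\rho_k\to1$. Thus
$$
\|w_{k+1}-r_k/\rho_k^2\|^2=\|w_{k+1}\|^2-\rho_k^{-2}\to0 .
$$
Applying $A-\theta_kI$, we find $(A-\theta_kI)r_k-\rho_k^2u_k\to0$. Equivalently,
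$$
\bigl(A-(\theta_k\pm\rho_k)I\bigr)(u_k\pm r_k/\rho_k)\to0 .
$$
The vectors $u_k\pm r_k/\rho_k$ have norm $\sqrt2$, so $\theta_k\pm\rho$ approach the spectrum. The spectrum is finite and $\theta_{k+1}-\theta_k\to0$, so $\theta_k$ converges. This is (ii).

Suppose $\rho=0$. Take $k$ large and let $\lambda$ be an eigenvalue nearest to $\theta_k$. By (\ref{resid}) and Theorem~\ref{step}(a), all later steps are local for $\lambda$, and $s_k\to0$. Let $P_k$ be the set of $j\ge1$ with $R_j\ge K\tau_k$ at $u_k$. By (\ref{resid}),
$$
\frac{\tau_{k+1}}{\tau_k}\le\frac{\max\{1,\Delta/\Lambda\}}{k+2}\cdot\frac{s_k}{s_k+\xi_{k+1}} .
$$
So Theorem~\ref{step}(b) gives $P_k\subset P_{k+1}$ for large $k$. Fix $\varepsilon>0$. If $k$ is large and $\xi_{k+1}>\varepsilon s_k$, then the index of Theorem~\ref{step}(c) satisfies $R_l\le C\tau_ks_k<K\tau_k$ and $R_l'\ge c\varepsilon/(1+\varepsilon)\ge K\tau_{k+1}$. The inclusion is then strict, which can happen only finitely often. Hence $\xi_{k+1}=o(s_k)$, and (\ref{cubic}) holds for large $k$. It follows that $-\log\tau_k=O(k\log k)$, while $-\log\rho_k$ is eventually at least a positive multiple of $3^k$. This proves (i).

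The last assertion follows from Theorem~\ref{step}(a).
\end{proof}

\section{Superquadratic convergence with a fixed tolerance}\label{sec4}

We turn to the quadratic part of Theorem~\ref{known}. With a fixed tolerance, a component that has been large can later be canceled. The proof below shows that, during a sequence of slow steps, each step brings in more components than it removes.

\begin{theorem}\label{fixed}
There are positive constants $\tau_*<1$, $\bar s$ and $M$, depending only on the spectrum, with the following property. Use the first-stop rule with a fixed tolerance $0<\tau\le\tau_*$, and let $\sin\phi_0\le\bar s$. Then among any $N$ consecutive outer steps at least one satisfies
$$
\sin\phi_{k+1}\le M\sin^{9/4}\phi_k .
$$
Consequently $s_{k+N}\le Cs_k^{(9/8)2^N}$ for all $k$, and the R-order is at least $2(9/8)^{1/N}$.
\end{theorem}

\begin{proof}
Call a step \emph{slow} if $s'>Ms^{9/4}$, where $M\ge1$ is chosen below and $\bar s$ is chosen last. The constants $C,c$ in the analysis of a slow step do not depend on $M$ or $\tau$. By Theorem~\ref{step}(a), a slow step satisfies
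\begin{equation}\label{slow}
1>\xi\ge cMs^{1/4}\ge s,\qquad s'\asymp|\theta|\xi,\qquad s'\le Cs^2,\qquad R_j'\asymp|e_j+g_j|/\xi .
\end{equation}

We first reverse the last two inequalities of (\ref{keyeq}). The argument is a form of the known relation between Galerkin and minimal residuals \cite{CG}. Let $\pi_0=1,\pi_1,\dots,\pi_m$ be the orthonormal polynomials for the weights $e_j^2$ at the nodes $\mu_j$. The $i$-step Lanczos iterate exists exactly when $\pi_i(\theta)\ne0$. Its residual polynomial is then $\pi_i/\pi_i(\theta)$, and its residual norm is $1/|\pi_i(\theta)|$. By the first-stop rule and $\tau<1$, we have $|\pi_i(\theta)|\le1/\xi$ for $0\le i\le m$. Expand $h(z)=\prod_{j\in J}(z-\mu_j)$ in the $\pi_i$ and use the Cauchy--Schwarz inequality:
$$
c|\theta|\le|h(\theta)|\le\|h(A)u\|\sqrt{m+1}\,/\xi\le C\eta/\xi .
$$
Thus $\eta\asymp|\theta|\xi\asymp s'$. The first inequality of (\ref{keyeq}) now gives $|g_j|\le C|e_j|/|\theta|$ for all $j$. Therefore
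$$
\max_j|e_jg_j|\ge c|\theta|\max_jg_j^2\ge c|\theta|\xi^2 .
$$
Let $H$ consist of $m+1$ indices with the largest $|e_jg_j|$. Apply (\ref{spread}) with $J'$ the $m$ largest of these. Together with (\ref{keyeq}), this yields
\begin{equation}\label{H}
|e_jg_j|\asymp s'\xi\qquad(j\in H).
\end{equation}

At any iterate, call an index $j\ge1$ \emph{large} if $R_j\ge\alpha$, and \emph{intermediate} if
$$
\alpha_1s^{1/2}\le R_j\le\alpha_2s^{1/4}.
$$
We choose the constants so that three statements hold in every slow step.

\smallskip
(i) \emph{Every $l\in H\setminus J$ becomes large.} We have $|e_l|\le\eta\le Cs'$, so $|g_l|\ge c\xi$ by (\ref{H}). Also $|e_l|\le Cs^2\xi\le|g_l|/2$. Hence $R_l'\ge c$. Fix $\alpha\le N^{-1/2}$ below this constant, and put $\tau_*=\min\{1/2,\alpha/K\}$.

(ii) \emph{Every large $j$ becomes intermediate.} Since $R_j\ge\alpha\ge K\xi$, Theorem~\ref{step}(b) gives $R_j'\asymp s/\xi$. By (\ref{slow}) and $s'>s^{9/4}$,
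$$
c(s')^{1/2}\le s\le s/\xi\le Cs^{3/4}\le C(s')^{1/4}.
$$
This fixes $\alpha_1$ and imposes a lower bound on $\alpha_2$.

(iii) \emph{Every intermediate $j\in H$ stays intermediate.} By (\ref{H}) and (\ref{slow}),
$$
\frac{|g_j|}{|e_j|}\ge\frac{cs'\xi}{\alpha_2^2s^{5/2}}\ge\frac{cM^2}{\alpha_2^2}.
$$
If the last quantity is at least $2$, then $R_j'\asymp|g_j|/\xi\asymp s'/(sR_j)$, with constants independent of $\alpha_2$ and $M$. In that case
$$
R_j'\le\frac{Cs'}{\alpha_1s^{3/2}}\le\frac{C}{\alpha_1}(s')^{1/4},\qquad
R_j'\ge\frac{cs'}{\alpha_2s^{5/4}}\ge\frac{c}{\alpha_2s^{1/8}}(s')^{1/2}.
$$
Fix $\alpha_2\ge C/\alpha_1$ large enough for (ii) as well. Then fix $M$ with $cM^2/\alpha_2^2\ge2$. Finally take $\bar s$ so small that the lower bound is at least $\alpha_1(s')^{1/2}$.
\smallskip

Let $P$ be the set of large or intermediate indices. It is never empty, since $\alpha\le N^{-1/2}$. In a slow step, each $j\in P$ has $|e_j|\ge\min\{\alpha s,\alpha_1s^{3/2}\}>Cs^2\ge\eta$, so $P\subset J$. By (i)--(iii), $P'$ contains the disjoint sets $P\cap H$ and $H\setminus J$. As $|H|=|J|+1$,
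$$
|P'|\ge|P\cap H|+|J\setminus H|+1\ge|P|+1 .
$$
Since $1\le|P|\le N$, there cannot be $N$ consecutive slow steps. Every step satisfies $s'\le Cs^2$, and the remaining assertions follow.
\end{proof}

\section{Sharpness of the results}\label{sec5}

Put $\Omega(z)=\prod_{j=0}^N(z-\mu_j)$ and $D_j=\prod_{i\ne j}(\mu_j-\mu_i)$. For $2\le\ell\le N$, an \emph{$\ell$-cycle} is an $\ell$-periodic sequence $(j_k)_{k\in\mathbb Z}$ with $\ell$ distinct values in $\{1,\dots,N\}$ such that
\begin{equation}\label{sign}
D_0\,D_{j_{k+2}}\,\mu_{j_k}\,\mu_{j_{k+1}}<0\qquad\text{for all }k .
\end{equation}
We construct a run in which, at step $k$, component $j_k$ dominates the error, component $j_{k+1}$ is the smallest, and component $j_{k+2}$ is almost canceled.

\begin{theorem}\label{orbit}
Suppose that an $\ell$-cycle exists, and put $q=2+a_\ell$. For any $\varepsilon>0$ and $\tau>0$ there is a run with $s_0<\varepsilon$ that uses $N$ Lanczos steps in every outer step, has R-order exactly $q$, and satisfies
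$$
s_k^{q+\varepsilon}\le s_{k+1}\le s_k^{q-\varepsilon},\qquad \xi_{k+1}\asymp s_{k+1}/s_k^2\qquad(k\ge0).
$$
In this run no Lanczos iterate with fewer than $N$ steps has residual norm at most $\tau$. If $\ell=2$, then also $s_{k+1}\asymp s_k^2$. The constants in $\asymp$ do not depend on $\varepsilon$ or $\tau$.
\end{theorem}

\begin{proof}
\emph{The map.} Scale the iterate as $u=\sum_jz_jx_j$ with $z_0=1$, and assume that all $z_j$ are nonzero. Suppose that $\theta$ is not an eigenvalue and that the right-hand side of
\begin{equation}\label{kappa}
\frac1\kappa=\Omega(\theta)\sum_{j=0}^N\frac1{(\mu_j-\theta)D_j^2z_j^2}
\end{equation}
is nonzero. Let $p$ be the polynomial of degree at most $N$ with $p(\mu_j)=-\kappa/(D_jz_j^2)$. Lagrange interpolation and (\ref{kappa}) give $p(\theta)=1$. Since $\sum_jh(\mu_j)/D_j=0$ for $\deg h<N$, the polynomial $p$ is a multiple of the $N$th orthogonal polynomial for the weights $z_j^2$. Hence the $N$-step Lanczos iterate exists, and its residual has components $g_j=\kappa/(D_jz_j)$. The outer step is the map $z\mapsto z'$ given by
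\begin{equation}\label{map}
z_j'=\frac{-\theta z_j}{\mu_j-\theta}\cdot\frac{f_j}{f_0},\qquad f_j=1+\frac{\kappa}{D_jz_j^2}.
\end{equation}

\emph{The regions.} Put $L=\ell-2$ and
$$
b_i=1+(1-a_\ell)\sum_{j=1}^iq^{-j}\quad(0\le i\le L),\qquad b_*=\frac{2q}{q+1}.
$$
By (\ref{aell}) and $2\le q<1+\sqrt2$,
\begin{equation}\label{levels}
1=b_0<\dots<b_L=q-1<b_*<2\le q,\qquad qb_{i+1}=b_i+2,\qquad qb_*=2q-b_* .
\end{equation}
At step $k$ write $d=j_k$, $\nu=j_{k+1}$ and $t=j_{k+2}=j_{k-L}$; if $\ell=2$, then $t=d$. Define
$$
v_k(z)=\frac{|z_\nu|}{|z_dz_t|},\qquad G_k=-\frac{\mu_\nu D_\nu^2}{\mu_dD_0D_t}.
$$
By (\ref{sign}), $G_k>0$. Fix $\Gamma>1$ with $G_k\Gamma^{-2}\le1/2$ and $G_k\Gamma^2\ge2$ for all $k$. Let $X_k=Xq^k$, $E_0=0$ and $E_{k+1}=qE_k+E$, so that $E_k\le Eq^k$. The constant $E$ is fixed below in terms of the spectrum, and $X$ is then taken large. Call the indices in $\{1,\dots,N\}$ outside the cycle \emph{passive}. Let $S_k$ be the set of real $z$ with $z_0=1$ and
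\begin{align}
\bigl|\log|z_{j_{k-i}}|+b_iX_k\bigr|&\le b_iE_k\qquad(0\le i\le L),\label{S1}\\
\bigl|\log|z_j|+b_*X_k\bigr|&\le4E_k\qquad(j\text{ passive}),\label{S2}\\
\Gamma^{-1}\le v_k(z)&\le\Gamma .\label{S3}
\end{align}
Since $b_0+b_L=q$, these conditions imply
\begin{equation}\label{Snu}
\bigl|\log|z_\nu|+qX_k\bigr|\le qE_k+\log\Gamma .
\end{equation}
From now on $o(1)$ refers to $X\to\infty$ and is uniform in $k$ and $z\in S_k$. Each $|z_j|$ with $j\ge1$ equals $\exp(-(b+o(1))X_k)$, where $b$ is its exponent $b_i$, $b_*$ or $q$.

\emph{One step.} By (\ref{levels}), $z_d$ dominates the other error components, so
$$
\theta=\mu_dz_d^2(1+o(1)),\qquad \Omega(\theta)=D_0\theta(1+o(1)).
$$
In (\ref{kappa}) the term $j=\nu$ dominates all others. This includes the term $j=0$, because $2q>2$. Hence (\ref{map}) is defined and continuous on $S_k$, and
\begin{equation}\label{ft}
\kappa=\frac{\mu_\nu D_\nu^2z_\nu^2}{D_0\mu_dz_d^2}(1+o(1)),\qquad |\kappa|\asymp z_t^2,\qquad f_t=1-G_kv_k^2(1+o(1)).
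\end{equation}
By (\ref{levels}), $f_j=1+o(1)$ for $j=0$ and for $j=j_{k-i}$ with $0\le i<L$. For $j=\nu$ and for passive $j$, the second term of $f_j$ dominates. Therefore
\begin{equation}\label{moves}
|z_\nu'|\asymp|z_\nu|,\qquad
|z_{j_{k-i}}'|\asymp z_d^2|z_{j_{k-i}}|\ \ (0\le i<L),\qquad
|z_j'|\asymp z_\nu^2/|z_j|\ \ (j\text{ passive}).
\end{equation}
For $X$ large, the constants here do not depend on $E$. By (\ref{levels})--(\ref{Snu}), the logarithms of these three quantities differ from $-X_{k+1}$, $-b_{i+1}X_{k+1}$ and $-b_*X_{k+1}$ by at most
$$
qE_k+C,\qquad b_{i+1}qE_k+C,\qquad (2q+4)E_k+C\le4qE_k+C,
$$
respectively. Fix $E\ge C$. Then $z'$ satisfies (\ref{S1}) and (\ref{S2}) with $k+1$ in place of $k$.

\emph{The remaining condition.} Say that a continuous path in $S_k$, defined on a compact interval, \emph{crosses} $S_k$ if $v_k$ takes both values $\Gamma^{-1}$ and $\Gamma$ on it. By (\ref{ft}), on such a path $f_t\ge1/3$ where $v_k=\Gamma^{-1}$, and $f_t<0$ where $v_k=\Gamma$. Consider
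$$
v_{k+1}(z')=\frac{|z_t'|}{|z'_{j_{k+1}}z'_{j_{k+1-L}}|}.
$$
The denominator equals $\exp(-(q^2+o(1))X_k)$ along the whole path, so this function is continuous. It vanishes at a zero of $f_t$. Where $v_k=\Gamma^{-1}$, the numerator is comparable to $z_d^2|z_t|=\exp(-(q+1+o(1))X_k)$. As $q^2>q+1$, we have $v_{k+1}(z')>\Gamma$ there. By continuity, there is a compact subinterval on which $v_{k+1}(z')$ stays in $[\Gamma^{-1},\Gamma]$ and takes both end values. On this subinterval the image path lies in $S_{k+1}$ and crosses it.

A path crossing $S_0$ is obtained by varying $z_{j_1}$ alone. Repeating the argument gives nested nonempty compact parameter intervals. A point in their intersection yields a run whose $k$th iterate lies in $S_k$ for every $k$.

\emph{Properties of the run.} We have $s_k\asymp|z_d|$, so $s_k=\exp(-(1+o(1))Xq^k)$. For large $X$ this gives the R-order, the bounds on $s_{k+1}$, and $s_0<\varepsilon$. By (\ref{ft}) and (\ref{moves}),
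$$
s_{k+1}\asymp|z_\nu|,\qquad \xi_{k+1}\asymp|\kappa/z_\nu|\asymp|z_\nu|/z_d^2\asymp s_{k+1}/s_k^2 .
$$
If $\ell=2$, then (\ref{S3}) says that $|z_\nu|\asymp z_d^2$, so $s_{k+1}\asymp s_k^2$.

Finally, suppose that an iterate with $m<N$ had residual norm at most $\tau$. Its residual is nonzero, because all $N+1$ components of $u_k$ are nonzero. For large $X$, Theorem~\ref{key} applies and shows that at least $N+1-m\ge2$ components are bounded by $C\tau|\theta|=\exp(-(2+o(1))X_k)$. By (\ref{levels}), only $z_\nu$ can be that small. This is a contradiction.
\end{proof}

It remains to find cycles. Their existence depends only on the position of $\lambda$ in the spectrum.

\begin{theorem}\label{sharp}
Use the first-stop rule.
\begin{enumerate}
\item[{\rm(a)}] Let $\ell=\lceil N/4\rceil$. One may take $\ell=\lceil N/2\rceil$ if $\lambda$ is an extreme eigenvalue, and $\ell=N$ if $4$ divides $N$ and $\lambda$ is the median of the distinct eigenvalues. Suppose that $\ell\ge3$, $0\le a<a_\ell$ and $\tau>0$. Then there are starting vectors arbitrarily close to the eigenspace of $\lambda$ for which the tolerance $\tau\|r_k\|^a$ gives R-order exactly $2+a_\ell<1+\sqrt2$.
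\item[{\rm(b)}] If $N\ge5$, there is $\tau^*$, depending only on the spectrum, with the following property. For every fixed tolerance $\tau\ge\tau^*$, there are starting vectors arbitrarily close to the eigenspace of $\lambda$ for which $s_{k+1}\asymp s_k^2$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Give the distinct eigenvalues above $\lambda$ the positions $1,2,\dots$ and those below it the positions $-1,-2,\dots$, counting outward. The signs of the $D_j$ alternate along the spectrum, so $D_0D_j<0$ exactly at the odd positions. Thus (\ref{sign}) says that $j_{k+2}$ has odd position if and only if $j_k$ and $j_{k+1}$ lie on the same side of $\lambda$.

Any two or more odd positions on one side therefore form a cycle. One side has at least $\lceil N/4\rceil$ odd positions, and it has $\lceil N/2\rceil$ if $\lambda$ is extreme. If $N=4r$ and $\lambda$ is the median, then
$$
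1,\,2,\,-1,\,-2,\ \ 3,\,4,\,-3,\,-4,\ \ \dots,\ \ 2r-1,\,2r,\,-(2r-1),\,-2r
$$
is an $N$-cycle.

For (a), take the run of Theorem~\ref{orbit} with $\varepsilon$ small. By (\ref{resid}),
$$
\xi_{k+1}\le Cs_k^{a_\ell-\varepsilon}\le\tau\|r_k\|^a\le\tau .
$$
No earlier Lanczos iterate has residual norm at most $\tau$. So the first-stop rule produces exactly this run.

For (b), a $2$-cycle exists because $\lceil N/4\rceil\ge2$. Its runs have $\xi_{k+1}\asymp1$. Let $\tau^*$ be the upper constant in this relation and argue as in (a).
\end{proof}

{\bf Remark 1}. By Theorems~\ref{main} and~\ref{sharp}, for every Hermitian matrix with $N\ge9$ and each of its eigenvalues, the critical exponent in (\ref{power}) lies between $a_{\lceil N/4\rceil}$ and $a_N$. By (\ref{limit}), it is within $2^{1-N/4}$ of $\sqrt2-1$. In particular, a given $a<\sqrt2-1$ fails for every matrix with sufficiently many distinct eigenvalues. For the median eigenvalue with $4\mid N$, the critical exponent equals $a_N$. We make no claim at $a=a_N$ itself.

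{\bf Remark 2}. Part (b) shows that Theorem~\ref{fixed} needs a restriction on $\tau$ when $N\ge5$. Part (a) with $a=0$ shows that, for $N\ge9$, no fixed positive tolerance gives cubic convergence from all nearby starting vectors.

\section{Conclusions}\label{sec6}

For a fixed Hermitian matrix, the inexact RQI with unpreconditioned Lanczos converges cubically from every sufficiently accurate starting vector under the tolerance $O(\|r_k\|^{\sqrt2-1})$. No smaller exponent has this property for all matrices. The tolerance (\ref{rule}), which has memory, gives local cubic convergence while decaying more slowly than any power of $\|r_k\|$. A sufficiently small fixed tolerance with the first-stop rule gives a local R-order above two.

These are asymptotic results in exact arithmetic. Their constants come from interpolation on the spectrum, and Theorem~\ref{main} allows $N-1$ exceptional steps. They therefore do not conflict with the quadratic behavior observed in \cite{Jia} over a few steps on large matrices, and we claim no saving in inner iterations. The proofs do not cover preconditioned solves. The exact worst-case R-order for small fixed tolerances remains open.

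\end{document}
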